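# The Limits of Convex Formulations in Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex programs for sparse reinforcement learning are meant to learn a value function from fewer transitions than features. We prove that off-policy they cannot. The result covers every program that is convex in the temporal difference errors and the coefficients, with arbitrary dependence on the sampled states. It holds even for a 1-sparse value function and a perfectly conditioned problem. With $n$ transitions, $K$ features and sparsity $s\le\sqrt K$, the best worst-case error of such programs has order $\min\{1,K/n+\sqrt{s\log K/n}\}$, and regularized projected Bellman residual minimization attains it. For bounded $s$, a nonconvex loss needs only about $\sqrt K$ transitions. For Gaussian problems with $K/n\to\alpha$, we determine the exact bias of the best convex loss. We also show that, with orthonormal features, minimizing the fixed-point slack is asymptotically never worse than minimizing the projected Bellman residual.

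## 1. Introduction

Linear value function approximation needs a rich set of features, but least-squares temporal difference learning (LSTD) (Bradtke & Barto, 1996) needs at least as many transitions as features. In regression, $l_1$-regularization removes this requirement when the target is sparse. Much work has sought the same gain in reinforcement learning by adding an $l_1$ term to a convex loss. The loss may be the projected Bellman residual (PBR) (Geist & Scherrer, 2012) or a norm of the slack in the LSTD equations (Geist et al., 2012; Liu et al., 2012). Qin, Li & Janoos (2014) developed off-policy algorithms for constrained and Lagrangian PBR formulations. Their experiments led them to suggest that the PBR is the better loss.

This paper determines what the whole approach can achieve.

1. **An impossibility theorem.** Whenever $n<K$, every convex formulation has constant error on some perfectly conditioned problem with a 1-sparse value function (Theorem 4.2). A nonconvex loss succeeds once $n\gg\sqrt{K\log K}$.
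2. **The optimal rate.** Convex formulations need $\Theta(K/\epsilon+s\log K/\epsilon^2)$ transitions for error $\epsilon$, and the Lagrangian PBR formulation attains this order (Theorems 4.1 and 4.3).
3. **The optimal constant.** For Gaussian problems with orthonormal features and $K/n\to\alpha$, the PBR and the slack behave like the true PBR plus $\kappa$ times a noise variance. The PBR has $\kappa=\min(\alpha,1)$ and the slack has $\kappa=\alpha/(1+\alpha)$. The best that any convex loss can do corresponds to $\kappa=\alpha/(1+\sqrt\alpha)^2$ (Theorems 4.4 and 4.5).

Section 2 fixes notation and Section 3 defines the formulations. Section 4 contains the results and their proofs, with earlier work discussed in Section 4.4. Section 5 works out an example, and Section 6 concludes.

## 2. Background and Preliminaries

### 2.1. Value Function Approximation

Fix a target policy with value function $V$, a discount $\gamma\in(0,1)$, and a feature map $\phi$ with values in $\mathbb R^K$. We observe $n$ independent transitions $(x,r,y)$. The state $x$ comes from a sampling distribution, and the reward $r$ and successor $y$ follow the target policy. The problem is on-policy if the sampling distribution is stationary.

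Write $\phi=\phi(x)$ and $\psi=\phi(x)-\gamma\phi(y)$. Stack the samples into $\Phi,\Psi\in\mathbb R^{n\times K}$ and $R\in\mathbb R^n$. The first column of $\Psi$ is $\Psi_1$, and the remaining columns form $\Psi_{-1}$.

### 2.2. Temporal Difference (TD) Errors

The vector of TD errors is $\delta(\beta)=R-\Psi\beta$. Let
$$A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[\phi r],\qquad \Sigma=\mathbb E[\phi\phi^\top]\succ0,$$
with sample averages $\tilde A,\tilde b,\tilde\Sigma$. Define
$$L(\beta)=\|b-A\beta\|^2_{\Sigma^{-1}},\qquad W(\beta)=\mathbb E(r-\psi^\top\beta)^2-L(\beta).$$
Here $L$ is the PBR, and $W$ is the mean square of the part of the TD error that the features cannot predict linearly.

Let $\mathcal M(s)$ be the class of problems satisfying the following assumptions.

- **(A1)** $V=\phi^\top\beta^*$, where $\beta^*$ is $s$-sparse and $\|\beta^*\|\le1$.
- **(A2)** The variables $\Sigma^{-1/2}\phi$, $\psi$ and $r-\psi^\top\beta^*$ are sub-Gaussian: each projection $Y$ on a unit vector has $\mathbb Ee^{Y^2/B^2}\le2$.
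- **(A3)** $\|A\Delta\|_{\Sigma^{-1}}\ge\|\Delta\|/B$ whenever $\|\Delta\|_1\le5\sqrt s\|\Delta\|$.

Throughout, $B$ is a fixed, sufficiently large constant, $K$ exceeds a constant, and $1\le s\le\sqrt K$. The constants $c,C>0$ depend only on $B$. Unmarked norms are Euclidean or operator norms, and $Q$ is the standard normal upper tail function.

## 3. Sparse Reinforcement Learning

### 3.1. Convex Formulations

A *convex formulation* assigns to the sampled states $x_1,\dots,x_n$, measurably, a closed convex function $J:\mathbb R^n\times\mathbb R^K\to[0,\infty]$. It then solves
$$\min_\beta\ J(\delta(\beta),\beta).\tag{1}$$
Nonnegativity is no restriction, since $e^J$ has the same minimizers as $J$. The *error* is the supremum of $\|\hat\beta-\beta^*\|$ over all solutions $\hat\beta$. It is infinite if there is no solution of finite value.

Let $\Pi$ be the projector onto the column space of $\Phi$. The two formulations of Qin et al. (2014) are, up to scaling,
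$$\min_\beta\{\|\beta\|_1:\|\Pi\delta(\beta)\|\le\epsilon\}
\qquad\text{and}\qquad
\min_\beta\ \tfrac1{2n}\|\Pi\delta(\beta)\|^2+\rho\|\beta\|_1.\tag{2}$$
Both have the form (1). So do the following, with any convex penalty:

- LSTD and slack minimization in any norm;
- regularized approximate linear programming (Petrik et al., 2010);
- the V-statistic kernel Bellman loss (Feng et al., 2019);
- minimax evaluation losses with arbitrary classes of test functions (Antos et al., 2008; Uehara et al., 2020).

The restriction in (1) is that rewards and successors enter only through $\delta(\beta)$. It excludes methods that first use them to fit weights or tuning parameters, and methods that post-process the solution. It also excludes one-pass stochastic algorithms and the fixed point of Kolter & Ng (2009).

### 3.2. Weighted Slack Formulations

For $m=0,1,2,\dots$, define
$$\tilde L_m(\beta)=(\tilde b-\tilde A\beta)^\top\tilde\Sigma^{\,m-1}(\tilde b-\tilde A\beta),\tag{3}$$
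using the pseudoinverse when $m=0$. Then $\tilde L_0$ is the empirical PBR and $\tilde L_1$ is the squared Euclidean slack.

### 3.3. A Nonconvex Formulation

For comparison, split the sample into two halves, indicated by superscripts, and solve
$$\min_{\|\beta\|_1\le\sqrt s}\ \big\langle\tilde b^{(1)}-\tilde A^{(1)}\beta,\ \tilde b^{(2)}-\tilde A^{(2)}\beta\big\rangle+\rho\|\beta\|_1.\tag{4}$$
This has the form (1), except that $J$ is not convex.

## 4. Error Analysis

### 4.1. Lower Bounds

The idea is as follows. Suppose that $\Sigma=I$ and that the predictable part of the TD error points in a random direction of feature space. Given the states, $\delta(\beta)$ then has covariance about $L(\beta)H+W(\beta)I$, where $H=\Phi\Phi^\top/K$. Moving away from $\beta^*$ raises $L$ quadratically but can lower $W$ linearly. The whole covariance matrix therefore decreases at first, and a convex loss cannot reliably prefer the larger one.

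We begin by eliminating the penalty and the irrelevant coefficients. Given the states and $\Psi_{-1}$, define the convex function
$$F(y)=\inf_{\beta'\in\mathbb R^{K-1}}J\big(y-\Psi_{-1}\beta',(0,\beta')\big).$$

**Lemma 4.1.** *Let $t_0\ge0$. Consider two data sets that differ only in having first column $\Psi_1$ or $-\Psi_1$. Suppose their solution sets are nonempty, bounded, and contained in $\{\beta_1>t_0\}$ and $\{\beta_1<-t_0\}$, respectively. Then*
$$F(R-t\Psi_1)<F(R)\quad\text{for some }t>t_0.\tag{5}$$

*Proof.* A closed proper convex function with a nonempty bounded set of minimizers has compact sublevel sets (Rockafellar, 1970, Corollary 8.7.1). Both optimal values are therefore strictly below the infimum over $\{\beta_1=0\}$, which is $F(R)$ for either data set.

Take solutions $\beta^+$ and $\beta^-$, and choose $\lambda\in(0,1)$ with $\lambda\beta_1^++(1-\lambda)\beta_1^-=0$. Average the two pairs $(\delta,\beta)$ with these weights. Convexity of $J$ gives (5) with $t=\lambda\beta_1^++(1-\lambda)|\beta_1^-|$. □

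When $R$ has a density, it suffices to bound the probability of (5) for finite convex $F$. To see this, suppose $F\not\equiv\infty$ and put
$$F_j(y)=\inf_{y'}\{F(y')+j\|y-y'\|\}.$$
These functions are finite, convex and at most $F$. They increase to $F$ outside the boundary of its domain, which is a null set. Thus (5) almost surely implies the same event for all large $j$, and Fatou's lemma applies.

The next inequality is our main tool. Recall that a finite convex function is differentiable almost everywhere.

**Lemma 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, $g\sim\mathcal N(0,I)$, and $0\preceq D\preceq I$. Let $N=\nabla f(g)/\|\nabla f(g)\|$, with $N=0$ if the gradient vanishes. For every $t>0$,*
$$\mathbb P\big(\langle N,Dg\rangle\le-t\big)\le2Q(t).$$

*Proof.* With independent standard Gaussian vectors $z,y,y'$, write
$$g=(I-D)^{1/2}z+D^{1/2}y,\qquad g'=(I-D)^{1/2}z+D^{1/2}y'.$$
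Let $E$ be the set of values of $g$ in the statement, and let $p$ be its probability.

Given $g$, the vector $g'-g$ is Gaussian with mean $-Dg$ and covariance $I-(I-D)^2\preceq I$. By convexity, $f(g')\le f(g)$ implies $\langle N,g'-g\rangle\le0$. Hence
$$\mathbb P\big(g\in E,\ f(g')\le f(g)\big)\le p\,Q(t).$$
By exchangeability, the left side is at least
$$\tfrac12\mathbb P(g\in E,\ g'\in E)=\tfrac12\mathbb E\big[\mathbb P(g\in E\mid z)^2\big]\ge p^2/2.\qquad\square$$

**Proposition 4.1.** *Let $H\succeq0$ and $0<\theta\le1/(1+\|H\|)$. Let $w\sim\mathcal N(0,H)$ and $v,\varepsilon\sim\mathcal N(0,I)$ be independent, and put*
$$\Psi_1=w+v,\qquad R=\theta\Psi_1-v+\varepsilon.$$
*For every convex $F:\mathbb R^n\to[0,\infty]$, the event (5) with $t_0=0$ has probability at most $3/4$.*

*Proof.* We may assume that $F$ is finite. Then (5) almost surely implies $\langle\nabla F(R),\Psi_1\rangle>0$.

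Since $\theta H\preceq(1-\theta)I$, the covariance of $R$ satisfies
$$\Lambda:=\theta^2H+\big((1-\theta)^2+1\big)I\preceq2I.$$
Put $g=\Lambda^{-1/2}R$. Gaussian regression gives
$$\Lambda^{-1/2}\Psi_1=-Dg+\zeta,\qquad D=\big((1-\theta)I-\theta H\big)\Lambda^{-1},$$
where $\zeta$ is a centered Gaussian vector independent of $g$. Computing in an eigenbasis of $H$,
$$0\preceq D\preceq I/2,\qquad \operatorname{Cov}(\zeta)=(2H+I)\Lambda^{-2}\succeq I/4.$$

Apply Lemma 4.2 to $f(g)=F(\Lambda^{1/2}g)$ and the matrix $2D$. It shows that $X=\max\{0,-2\langle N,Dg\rangle\}$ is stochastically dominated by $|Z|$, where $Z\sim\mathcal N(0,1)$.

Given $g$, the probability that $\langle N,-Dg+\zeta\rangle\le0$ is at least $Q(X)$. So (5) fails with probability at least $\mathbb EQ(|Z|)=1/4$. □

**Theorem 4.1.** *Let $k=K-1$ and*
$$0<\theta\le\theta_{n,K}:=\frac{k}{k+(\sqrt n+\sqrt k+4)^2}.$$
*For every convex formulation there is a problem in $\mathcal M(s)$, with $\Sigma=I$ and $\beta^*=\pm\theta e_1$, on which the error is at least $\theta$ with probability at least $1/10$.*

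*If $1-\gamma\le c/n$, the same conclusion holds for an on-policy problem satisfying (A1) and (A2).*

*Proof.* **The problems.** A state is $(z,\xi)\in\mathbb R\times\mathbb R^k$ and is its own feature vector. States are sampled from $\mathcal N(0,I)$. Given $u\in\mathbb R^k$, a sign $\sigma$, and $h,a>0$ with $ha<1$, define
$$\gamma z'=(1-ha)z-h(u^\top\xi+v),\qquad r=\sigma\theta(z-\gamma z')+h(\varepsilon-\sigma v).\tag{6}$$
Here $v$, $\varepsilon$ and the next vector $\xi'$ are fresh standard Gaussians.

Since $ha>0$, the quantity $\gamma^t\mathbb E|z_t|$ decays geometrically along a trajectory. The expected discounted rewards telescope, so $V=\sigma\theta z$. Also, $\psi_1=h(az+u^\top\xi+v)$ and $\psi_{-1}=\xi-\gamma\xi'$.

Draw $\sigma$ uniformly and $u\sim\mathcal N(0,I/k)$. With probability at least $0.99$,
$$1/2\le\|u\|^2\le2,\qquad\|u\|_\infty\le1/(40\sqrt s).\tag{7}$$
For the first claim take $h=1$ and $a=0.01/\sqrt n$. Under (7), assumption (A2) holds, and on the cone in (A3),
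$$\|A\Delta\|^2\ge\|u\Delta_1+\Delta_{-1}\|^2\ge\big(\tfrac12-10\sqrt s\|u\|_\infty\big)\|\Delta\|^2\ge\tfrac14\|\Delta\|^2.$$

For the second claim take $h=\sqrt{1-\gamma}$ and define $a$ by
$$1-ha=\sqrt{\gamma^2-h^2(1+\|u\|^2)}.$$
Then $\mathcal N(0,I)$ is stationary. Under (7) we have $0<a\le5h\le0.01/\sqrt n$.

**The data law at $a=0$.** Condition on the states and $\Psi_{-1}$, which are independent of $u$ and of the noises $v,\varepsilon$. Let $\Xi$ have rows $\xi_i^\top$ and put $H=\Xi\Xi^\top/k$. With probability at least $1-e^{-8}$, we have $\|\Xi\|\le\sqrt n+\sqrt k+4$ (Davidson & Szarek, 2001). On this event $\theta\le1/(1+\|H\|)$.

For $\sigma=1$, the pair $(R,\Psi_1)/h$ has the law in Proposition 4.1. The law for $\sigma=-1$ is obtained by negating $\Psi_1$. Couple the two data sets in this way.

If both errors are below $\theta$, Lemma 4.1 gives (5). So at least one error is $\theta$ or more with conditional probability at least $1/4$. Averaged over $\sigma$ and $u$, the failure probability is at least $(1-e^{-8})/8$.

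**Restoring $a$.** Given $u$ and $\sigma$, the parameter $a$ only shifts the conditional mean of $(\psi_1,\,r-\psi^\top\beta^*)/h$ by $(az,0)$. The inverse conditional covariance of this pair has first diagonal entry $2$. Thus the Kullback–Leibler divergence between the two sample laws is $na^2$, and their total variation distance is below $0.01$.

Discarding the vectors $u$ that violate (7) costs another $0.01$. Since $(1-e^{-8})/8-0.02>1/10$, some $(u,\sigma)$ has the required property. □

In these problems $A$ is nearly singular in one dense direction. The next theorem shows that the failure for $n<K$ does not depend on this.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $n<K$. For every convex formulation there is a problem in $\mathcal M(s)$, with $\Sigma=I$, $A/c_0$ orthogonal and $\beta^*=\pm e_1$, on which the error is at least $1/2$ with probability at least $1/10$.*

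*Proof.* **The problems.** Draw $O$ from Haar measure on $SO(K)$ and draw a uniform sign $\sigma$. Sample $x\sim\mathcal N(0,I)$, set $\phi(x)=x$, and let
$$\psi=c_0O^\top x+v,\qquad r=\sigma c_0x^\top Oe_1,\qquad v\sim\mathcal N(0,I).$$
The successor lies in a second layer of states and has feature vector $(x-\psi)/\gamma$. There the reward is $\sigma$ times the first feature, and the process ends. Then $V=\sigma\phi_1$ in both layers, $A=c_0O$, and the problem belongs to $\mathcal M(s)$.

Put $w=c_0\Phi Oe_1$. Then $R=\sigma w$ and $\Psi_1=w+\bar v$, where $\bar v\sim\mathcal N(0,I_n)$ is independent of $(\Phi,O,\Psi_{-1})$. Condition on $(\Phi,\Psi_{-1})$. For small $c_0$, with probability at least $0.99$ we have $\|\Phi\|\le3\sqrt K$ and $\|\Psi_{-1}\|\le4\sqrt K$. Assume these bounds from now on.

**The conditional law of $w$.** The conditional density of $O$ is proportional to $e^{-U}$, where
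$$U(O)=\tfrac12\|\Psi_{-1}-c_0(\Phi O)_{-1}\|_F^2.$$
Since $\Phi$ has rank $n<K$, the vector $w$ has a density, and there is a reflection $M$ with $\Phi M=\Phi$. The map $O\mapsto MO\operatorname{diag}(-1,1,\dots,1)$ preserves $U$ and Haar measure, and it negates $w$. Hence $w$ is symmetric.

Along a geodesic $Oe^{tX}$, with $X$ skew-symmetric,
$$U''\ge-c_0\|\Phi\|\big(\|\Psi_{-1}\|+c_0\|\Phi\|\big)\|X\|_F^2\ge-15c_0K\|X\|_F^2.$$
In the Frobenius metric, $SO(K)$ has Ricci curvature $(K-2)/4$. So $\mathrm{Ric}+\nabla^2U\succeq K/8$ for small $c_0$.

By the Bakry–Émery criterion and Herbst's argument, every $\ell$-Lipschitz function $f$ then satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{4\ell^2/K}$ (Anderson et al., 2010, Section 4.4 and Appendix F). In particular,
$$\mathbb Ee^{\langle y,w\rangle}\le e^{36c_0^2\|y\|^2}\quad\text{for all }y.$$
Talagrand's sub-Gaussian comparison theorem (Vershynin, 2018, Corollary 8.6.3) now gives, for every seminorm $|\cdot|$ and an absolute constant $C_1$,
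$$\mathbb E|w|\le C_1c_0\,\mathbb E|\bar v|.\tag{8}$$

**Failure.** By symmetry, we can couple the two signs so that $R=w$ in both data sets and the first columns are $\pm(w+\bar v)$. If both errors are below $1/2$, Lemma 4.1 gives (5) with $t_0=1/2$. We may take $F$ finite. Convexity then implies
$$F(Y)<F(w),\qquad Y=(w-\bar v)/2.$$

Let $q$ be a $3/4$-quantile of $F(Y)$, and set
$$\mathcal K=\{y:F(y)\le q,\ F(-y)\le q\}.$$
Since $Y$ is symmetric, $\mathbb P(Y\in\mathcal K)\ge1/2$. Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson, 1955), so $\mathbb P(\bar v/2\in\mathcal K)\ge1/2$.

The mean of a Gaussian seminorm is at most an absolute multiple of its median (Ledoux & Talagrand, 1991, Section 3.1). Applying (8) to the gauge of $\mathcal K$, and then Markov's inequality, gives $\mathbb P(w\notin\mathcal K)\le0.01$ for small $c_0$.

Therefore $F(w)\le q\le F(Y)$ with probability at least $0.24$. The failure probability, averaged over $(O,\sigma)$, is at least $0.99\cdot0.12>1/10$. □

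### 4.2. Upper Bounds

**Theorem 4.3.** *Let $n\ge CK$ and $\rho=C\big(\sqrt{\log K/n}+K/(n\sqrt s)\big)$, with $C$ sufficiently large. On every problem in $\mathcal M(s)$, with probability at least $1-1/K$, the Lagrangian formulation in (2) has error $O\big(K/n+\sqrt{s\log K/n}\big)$.*

*Consequently, for all $n$, the least error that a convex formulation can guarantee with probability $0.95$ throughout $\mathcal M(s)$ is*
$$\Theta\Big(\min\Big\{1,\ \frac Kn+\sqrt{\frac{s\log K}n}\Big\}\Big).$$

*Proof.* Put $Z=\Phi\Sigma^{-1/2}$, $\bar A=\Sigma^{-1/2}A$, $E=\Psi-Z\bar A$ and $\delta^*=\delta(\beta^*)$. The rows of $E$ and the entries of $\delta^*$ are sub-Gaussian, and $\mathbb E Z^\top E=0$, $\mathbb E Z^\top\delta^*=0$.

Bernstein's inequality, with $1/4$-nets of the unit sphere for the first three terms, gives with probability at least $1-1/K$
$$\Big\|\frac{Z^\top Z}n-I\Big\|+\Big\|\frac{Z^\top E}n\Big\|+\Big\|\frac{Z^\top\delta^*}n\Big\|=O\Big(\sqrt{\frac Kn}\Big),\qquad
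\Big\|\frac{\bar A^\top Z^\top\delta^*}n\Big\|_\infty=O\Big(\sqrt{\frac{\log K}n}\Big).$$
In the decomposition
$$\Psi^\top\Pi\delta^*/n=\bar A^\top Z^\top\delta^*/n+E^\top\Pi\delta^*/n,$$
the last term therefore has Euclidean norm $O(K/n)$.

Let $\Delta=\hat\beta-\beta^*$. Optimality and the choice of $\rho$ yield
$$\frac{\|\Pi\Psi\Delta\|^2}{2n}
\le\frac\rho2\big(\|\Delta\|_1+\sqrt s\|\Delta\|\big)+\rho\big(2\sqrt s\|\Delta\|-\|\Delta\|_1\big)
=\frac\rho2\big(5\sqrt s\|\Delta\|-\|\Delta\|_1\big).$$
Thus (A3) applies to $\Delta$, and
$$\|\Pi\Psi\Delta\|/\sqrt n\ge\tfrac12\|\bar A\Delta\|-O(\sqrt{K/n})\|\Delta\|\ge\|\Delta\|/(4B).$$
Combining the last two displays gives $\|\Delta\|=O(\rho\sqrt s)$.

For the second claim, the formulation $J=\|\beta\|_1$ always has error at most $1$. Theorem 4.1 gives the lower bound $c\min(1,K/n)$. Finally, $\mathcal M(s)$ contains sparse regression with standard Gaussian design and noise, obtained by making every successor terminal. There, Fano's inequality forces every estimator to have worst-case error at least $c\min\{1,\sqrt{s\log(K/s)/n}\}$ with probability at least $1/2$ (Raskutti et al., 2011). □

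The next bound shows that the need for $K$ transitions is caused by convexity. Its ingredients are standard, and we do not optimize its dependence on $s$.

**Proposition 4.2.** *Let $n\ge C\log K$ be even and let $\eta=C\sqrt{\log K}\,(n^{-1/2}+\sqrt K/n)$. On every problem in $\mathcal M(s)$ with $\Sigma=I$, formulation (4) with $\rho=8\sqrt s\,\eta$ has error $O(s\eta)$ with probability at least $1-1/K$.*

*Proof.* Let $Y=(r-\psi^\top\beta^*,\psi)$ and $y_j=\mathbb E[\phi Y_j]$, with half-sample averages $y_j^{(1)},y_j^{(2)}$. The inner product in (4) is a quadratic form in $(1,-\Delta)$ with entries $\langle y_j^{(1)},y_l^{(2)}\rangle$. Its mean is $\|A\Delta\|^2$.

With the stated probability, $\|\Phi\|=O(\sqrt n+\sqrt K)$ and the sample vector of each $Y_j$ has norm $O(\sqrt n)$. Hence $\|y_j^{(1)}\|=O(1+\sqrt{K/n})$. The deviation of an entry from its mean is
$$\langle y_j^{(1)},y_l^{(2)}-y_l\rangle+\langle y_j^{(1)}-y_j,y_l\rangle.$$
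Bernstein's inequality, applied conditionally on the first half for the first term, bounds all these deviations by $\eta$.

Since $\|\Delta\|_1\le2\sqrt s$, optimality gives
$$\|A\Delta\|^2\le4\sqrt s\,\eta\|\Delta\|_1+\rho\big(2\sqrt s\|\Delta\|-\|\Delta\|_1\big)=\tfrac\rho2\big(4\sqrt s\|\Delta\|-\|\Delta\|_1\big).$$
Now apply (A3). □

### 4.3. Exact Constants

Let $K/n\to\alpha\in(0,\infty)$ and $\phi\sim\mathcal N(0,I)$. This subsection does not assume (A1)–(A3).

The spectrum of $\tilde\Sigma$ converges to the Marchenko–Pastur law, and $\|\tilde\Sigma\|$ converges to its upper edge $(1+\sqrt\alpha)^2$ (Bai & Silverstein, 2010). Let $\nu_m$ be the $m$th moment of this law restricted to $(0,\infty)$, and put $\kappa_m=\alpha\nu_m/\nu_{m+1}$. By Cauchy–Schwarz this sequence is strictly decreasing, with
$$\kappa_0=\min(\alpha,1),\qquad\kappa_1=\frac\alpha{1+\alpha},\qquad\kappa_m\downarrow\kappa_\infty=\frac\alpha{(1+\sqrt\alpha)^2}.$$

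**Theorem 4.4.** *Suppose $(\phi,\psi,r)$ is centered Gaussian with bounded coordinate variances. Let $\mathcal C$ be a nonempty closed convex subset of an $l_1$ ball of fixed radius, and let $\hat\beta_m$ minimize $\tilde L_m$ over $\mathcal C$. For each fixed $m$,*
$$\sup_{\mathcal C}\big|\tilde L_m/\nu_{m+1}-L-\kappa_mW\big|=o_P(1),\qquad L(\hat\beta_{m+1})\le L(\hat\beta_m)+o_P(1).$$

*Proof.* Write $\tilde L_m=\delta^\top P\delta/n$, where $P=\Phi\tilde\Sigma^{m-1}\Phi^\top/n$. All the functions involved are quadratic forms in $(1,-\beta)$, whose $l_1$ norm is bounded. It therefore suffices to compare their matrices entrywise. By polarization, we need only treat the $O(K^2)$ sums and differences of two coordinates of $(r,\psi)$.

The sample vector of such a variable is $\Phi a+e$, where $e\sim\mathcal N(0,\omega I)$ is independent of $\Phi$, and $\|a\|$ and $\omega$ are bounded. Its quadratic form is
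$$a^\top\tilde\Sigma^{m+1}a+2a^\top\Phi^\top Pe/n+e^\top Pe/n.$$
Work on the event that $\|\tilde\Sigma\|$ is bounded. By rotational invariance and concentration on the sphere, the first term concentrates at $\|a\|^2\operatorname{tr}(\tilde\Sigma^{m+1})/K$. Given $\Phi$, the second term is a centered Gaussian of variance $O(1/n)$. The third is a weighted chi-square variable and concentrates at $\omega\operatorname{tr}(P)/n$.

Each fixed deviation has exponentially small probability. A union bound gives the uniform approximation $\nu_{m+1}\|a\|^2+\alpha\nu_m\omega$, which proves the first claim.

Let $\Delta L$ and $\Delta W$ be the changes in $L$ and $W$ from $\hat\beta_m$ to $\hat\beta_{m+1}$. The first claim gives
$$\Delta L+\kappa_{m+1}\Delta W\le o_P(1),\qquad-\Delta L-\kappa_m\Delta W\le o_P(1).$$
Eliminating $\Delta W$ yields $(\kappa_m-\kappa_{m+1})\Delta L\le o_P(1)$. □

So with orthonormal features the slack is at least as good as the empirical PBR, even when both are judged by the true PBR. The advantage of the empirical PBR is that it adapts to an unknown $\Sigma$, as in Theorem 4.3.

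We now show that no convex loss improves on $\kappa_\infty$, even when the relevant features are known. Fix $d$, a nonempty compact convex set $\mathcal C\subset\mathbb R^d$, and $(d+1)\times(d+1)$ matrices $G\succeq0$ and $S\succ0$. Let
$$(r,\psi_1,\dots,\psi_d)^\top=T^\top\phi+e,$$
where $e\sim\mathcal N(0,S)$ is independent of $\phi$. The matrix $T$ is drawn once, with independent rows $\mathcal N(0,G/K)$. Thus $T^\top T\to G$, and asymptotically only the orientation of $T$ is random.

For $\beta\in\mathcal C$, the PBR converges uniformly to the quadratic form $\bar L(\beta)$ of $G$ at $(1,-\beta)$, and $W$ is the corresponding form of $S$. For $\kappa>0$, let $\beta(\kappa)$ be the minimizer of $\bar L+\kappa W$ over $\mathcal C$. It is unique and continuous in $\kappa$.

**Theorem 4.5.** *Let $L_\infty=\bar L(\beta(\kappa_\infty))$ and $\eta>0$.*

*(a) For each sufficiently large fixed $m$, $\bar L(\hat\beta_m)\le L_\infty+\eta$ with probability tending to one.*

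*(b) There is $p>0$ such that the following holds for all large $n$. For every convex $F:\mathbb R^n\to\mathbb R$, chosen as a function of $\Phi$, with probability at least $p$ some minimizer $\hat\beta$ of $F(\delta(\beta))$ over $\mathcal C$ has $\bar L(\hat\beta)\ge L_\infty-\eta$.*

*Proof.* Part (a) follows from Theorem 4.4, applied conditionally on $T$, and the continuity of $\beta(\kappa)$.

For (b), choose $0<\kappa<\kappa_\infty$ so that $\beta^\circ=\beta(\kappa)$ satisfies $\bar L(\beta^\circ)\ge L_\infty-\eta/2$. With probability tending to one, $H=\Phi\Phi^\top/K\preceq I/\kappa$. Condition on such a $\Phi$, and evaluate $\bar L$, $W$ and their gradients at $\beta^\circ$. Put $q=\nabla\bar L+\kappa\nabla W$, so that $\langle q,\beta-\beta^\circ\rangle\ge0$ on $\mathcal C$.

The vector $\delta=\delta(\beta^\circ)$ is Gaussian with covariance $\Lambda=\bar LH+WI$. Moreover,
$$2\operatorname{Cov}(\partial_j\delta,\delta)=\partial_j\bar L\,H+\partial_jW\,I=\frac{q_j}\kappa I-\partial_j\bar L\Big(\frac I\kappa-H\Big).$$
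Let $g=\Lambda^{-1/2}\delta$, and let $N$ be the unit gradient of $g\mapsto F(\Lambda^{1/2}g)$. If the gradient vanishes, then $\beta^\circ$ is a minimizer and has the required property.

Otherwise, Gaussian regression on $g$ shows that the gradient of $F(\delta(\beta))$ at $\beta^\circ$ is a positive multiple of $Xq-Y\nabla\bar L+Z$, where
$$X=\frac{\langle N,\Lambda^{-1}g\rangle}{2\kappa},\qquad Y=\frac{\langle N,(I/\kappa-H)\Lambda^{-1}g\rangle}2.$$
Given $g$, the vector $Z\in\mathbb R^d$ is centered Gaussian. The eigenvalues of its covariance are bounded above and away from zero. Indeed, in an eigenbasis of $H$ the data rows are independent with covariances $\lambda_iG+S$, where $0\le\lambda_i\le1/\kappa$, and $\|N\|=1$.

The matrices defining $X$ and $Y$ are positive semidefinite and bounded. By Lemma 4.2, there is a constant $t$ such that $X,Y\ge-t$ with probability at least $1/2$.

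Let $\ell=1+2\operatorname{diam}(\mathcal C)/\eta$. Given $g$, the probability that $Z$ lies within distance $1$ of $(t+\ell)(q-\nabla\bar L)$ is bounded below by a positive constant. On these events, convexity gives for every minimizer
$$0\ge\langle Xq-Y\nabla\bar L+Z,\ \hat\beta-\beta^\circ\rangle
\ge-(Y+t+\ell)\langle\nabla\bar L,\hat\beta-\beta^\circ\rangle-\operatorname{diam}(\mathcal C).$$
Hence $\langle\nabla\bar L,\hat\beta-\beta^\circ\rangle\ge-\eta/2$. Convexity of $\bar L$ completes the proof. □

### 4.4. Related Work

Baird (1995) identified the need for two successor samples in Bellman residual minimization. Projected and minimax losses remove the resulting bias as $n\to\infty$ (Antos et al., 2008; Uehara et al., 2020). Our results determine how much of it every convex loss retains at a given sample size.

Geist et al. (2012) and Pires & Szepesvári (2012) bound the population slack of regularized estimators. The former note that converting their bound to a value error may cost a factor $\sqrt K$. Hao et al. (2021) obtain logarithmic dependence on $K$ by assuming a sparse transition model, which is stronger than (A1). Perdomo et al. (2023) prove a lower bound for linear estimators when $A$ is singular, whereas Theorem 4.2 concerns perfectly conditioned problems. Brellmann et al. (2024) derive proportional asymptotics for ridge LSTD with random features. Suzuki & Slavakis (2026) study nonconvex penalties; the obstruction here lies in the loss.

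The bias of particular quadratic losses is known from work on many instrumental variables. The values $\kappa_0$ and $\kappa_1$ correspond to results for two-stage least squares (Bekker, 1994) and unweighted moment estimators (Han & Phillips, 2006). Chao & Swanson (2005) establish the contrast between $K$ and $\sqrt K$ for specific estimators. Proposition 4.2 adapts sample splitting (Angrist & Krueger, 1995), the U-statistic loss of Feng et al. (2019), and the analysis of Loh & Wainwright (2012).

To our knowledge, the lower bounds for all convex formulations and the optimal constant $\kappa_\infty$ are new. The closest result in spirit is the barrier of Celentano & Montanari (2022) for convex penalties in least-squares regression. The coupling in Lemma 4.2 follows the exchangeable construction of Besag & Clifford (1989), and its factor two parallels the bound of Meng (1994).

## 5. An Example

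Consider (6) with $h=\sigma=1$, $0<\theta\le1$, $a\to0$, $\|u\|\to1$ and $\|u\|_\infty\to0$. One feature determines the value. The others are white noise, each with a small influence on the next state. Uniformly on the unit $l_1$ ball, with $\Delta=\beta-\beta^*$,
$$L=\|\Delta\|^2+o(1),\qquad W=1+(1+\Delta_1)^2+\gamma^2\|\Delta_{-1}\|^2.$$
By Theorem 4.4, the error of $\hat\beta_m$ over this ball tends to $\kappa_m/(1+\kappa_m)$. The same holds for $\sigma=-1$. The table lists these limits, with the last column given by Proposition 4.2.

| $K/n$ | PBR | Slack | $\tilde L_m$, $m\to\infty$ | Nonconvex loss (4) |
|---|---|---|---|---|
| $1/4$ | $1/5$ | $1/6$ | $1/10$ | $0$ |
| $1$ | $1/2$ | $1/3$ | $1/5$ | $0$ |
| $4$ | $1/2$ | $4/9$ | $4/13$ | $0$ |

Since $\theta_{n,K}\to\kappa_\infty/(1+\kappa_\infty)$, the threshold in Theorem 4.1 is asymptotically exact for this family. When $\theta$ is below an entry of the table, the corresponding estimate of the relevant coefficient has the wrong sign.

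## 6. Conclusion

We have determined the optimal error rate of convex TD formulations for sparse off-policy evaluation, and their optimal bias in Gaussian problems. Regularized PBR minimization has the best possible order within this class, although other weightings of the slack have better constants. No member of the class works uniformly with fewer transitions than features. Doing so requires a nonconvex loss or some further use of the rewards and successors. It remains open whether the $K/n$ lower bound persists for $n\gg K$ when $A$ is well conditioned in every direction.

## References

Anderson, G. W., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6, 1955.

Angrist, J. D. and Krueger, A. B. Split-sample instrumental variables estimates of the return to schooling. *J. Business & Economic Statistics*, 13, 1995.

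Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Baird, L. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

Bekker, P. A. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62, 1994.

Besag, J. and Clifford, P. Generalized Monte Carlo significance tests. *Biometrika*, 76, 1989.

Bradtke, S. J. and Barto, A. G. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

Brellmann, D., Berthier, E., Filliat, D., and Frehse, G. On double descent in reinforcement learning with LSTD and random features. In *ICLR*, 2024.

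Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50, 2022.

Chao, J. C. and Swanson, N. R. Consistent estimation with a large number of weak instruments. *Econometrica*, 73, 2005.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Feng, Y., Li, L., and Liu, Q. A kernel loss for solving the Bellman equation. In *NeurIPS*, 2019.

Geist, M. and Scherrer, B. $l_1$-penalized projected Bellman residual. In *Recent Advances in Reinforcement Learning*, 2012.

Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. In *ICML*, 2012.

Han, C. and Phillips, P. C. B. GMM with many moment conditions. *Econometrica*, 74, 2006.

Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. In *ICML*, 2021.

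Kolter, J. Z. and Ng, A. Y. Regularization and feature selection in least-squares temporal difference learning. In *ICML*, 2009.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, B., Mahadevan, S., and Liu, J. Regularized off-policy TD-learning. In *NIPS*, 2012.

Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

Meng, X.-L. Posterior predictive p-values. *Annals of Statistics*, 22, 1994.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 24, 2023.

Petrik, M., Taylor, G., Parr, R., and Zilberstein, S. Feature selection using regularization in approximate linear programs for Markov decision processes. In *ICML*, 2010.

Pires, B. Á. and Szepesvári, C. Statistical linear estimation with penalized estimators: An application to reinforcement learning. In *ICML*, 2012.

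Qin, Z., Li, W., and Janoos, F. Sparse reinforcement learning via convex optimization. In *ICML*, 2014.

Raskutti, G., Wainwright, M. J., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $l_q$-balls. *IEEE Trans. Information Theory*, 57, 2011.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Suzuki, K. and Slavakis, K. Non-convex sparse reinforcement learning via non-monotone inclusions. arXiv:2607.04990, 2026.

Uehara, M., Huang, J., and Jiang, N. Minimax weight and Q-function learning for off-policy evaluation. In *ICML*, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
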